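\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{\bf A short proof of linear convergence of the inexact Douglas-Rachford splitting method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu and Han introduced an inexact Douglas-Rachford splitting method for the absolute value equations $Ax-|x|-b=0$. Their main theorem asserts that the method converges globally and linearly whenever $\|A^{-1}\|\le1$ and a solution exists. We give a short, self-contained proof for every preconditioner and relaxation parameter, under the original error tolerance. It uses no complementarity reformulation and no variational inequality, and the error bound it needs is proved in one paragraph. The proof also covers equations with several solutions, where the original argument has a gap. The distance to the solution set decreases $Q$-linearly and the iterates converge $R$-linearly. An example shows that the latter cannot in general be improved to $Q$-linear convergence. We also prove that the exact method diverges to infinity when there is no solution.

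\medskip
{\small\noindent{\bf Keywords.} Absolute value equations; Douglas-Rachford splitting method; Relative error; Error bound; Linear convergence.}
\end{quote}

\section{Introduction}\label{sec:intro}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the system of absolute value equations (AVE) asks for a vector $x\in\R^n$ with
\begin{equation}\label{eq:ave}
e(x):=Ax-|x|-b=0,
\end{equation}
where the absolute value is taken entry by entry. We write $S^*$ for its solution set. Mangasarian and Meyer \cite{mame} related \eqref{eq:ave} to complementarity problems and showed that $S^*$ is a single point if $\|A^{-1}\|<1$. If $\|A^{-1}\|=1$, then $S^*$ may also be empty or infinite. See \cite{survey} for a survey of the theory and of numerical methods.

Building on the implicit method of He \cite{he}, Chen, Yu and Han \cite{cyh,cyhj} proposed a Douglas-Rachford splitting method for \eqref{eq:ave}. It has a preconditioner $G$, and its linear subproblems are solved only up to a relative error. Their main result \cite[Theorem~4.4]{cyh} is that the method converges globally to a solution, at a linear rate, if $\|A^{-1}\|\le1$ and $S^*\ne\emptyset$. (Our comments on proofs refer to the preprint \cite{cyh}. Of the journal version \cite{cyhj} we have seen only the abstract.)

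The argument in \cite{cyh} passes from \eqref{eq:ave} to a generalized complementarity problem, then to a variational inequality, and then to a projection equation, in order to obtain a basic inequality for $e$. It quotes an error bound $\dist(x,S^*)\le\mu\|e(x)\|$ from the theory of piecewise linear multifunctions \cite{zhng}, expands the squared norm of the perturbed step, and ends with Fej\'er monotonicity and a cluster point argument. In \cite[(4.14)]{cyh} the error bound is used in the form $\|x^k-x^*\|\le\mu\|e(x^k)\|$ for an arbitrary solution $x^*$. This is justified only if the solution is unique. In general the inexact iterates are not Fej\'er monotone, as Example~\ref{ex:q} shows.

Other known results cover parts of the theorem. With $G=I$ and exact subproblems, the method iterates a piecewise linear averaged map. Linear convergence then follows from Hoffman's bound \cite{hoff} and the general theory in \cite{bnp,vpvz}. Randomized relatives of this iteration are studied in \cite{xqh}, and inexact iterations of nonexpansive maps in \cite{lfp}. The classical analyses of the inexact proximal point algorithm \cite{rock,luque} assume summable tolerances. Here the tolerances need not tend to zero, and for general $G$ the step is a nonlinear function of the residual.

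Our proof has three steps.
\begin{enumerate}[(i)]
\item Squaring $\||x|-|y|\|\le\|x-y\|$ gives the basic inequality. This replaces all three reformulations.
\item An exact step brings $x^k$ closer to $S^*$ by at least an explicit amount $t_k$, and the inexact iterate lies within $(1-\delta)t_k$ of the exact one, where $\delta$ is a parameter of the method. The error is thus handled by the triangle inequality.
\item Summing over $k$ gives boundedness, convergence and the rate together.
\end{enumerate}
Comparing the inexact step with the exact one, and following the distance to the solution set, are ideas of Rockafellar \cite{rock} and Luque \cite{luque}. What we add is the estimate \eqref{eq:key}, which makes them work with the tolerance of \cite{cyh} for every $G$. No result of the cited works is used in the proofs.

Section~\ref{sec:pre} contains two lemmas on the residual. Section~\ref{sec:met} recalls the methods and proves the convergence theorem, followed by a divergence theorem for $S^*=\emptyset$. Section~\ref{sec:ex}, which the proofs do not need, shows by examples why these theorems take the form they do. Section~\ref{sec:con} concludes.

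\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\dist$ is the Euclidean distance. For a symmetric positive definite matrix $G$, we put $\|x\|_G=\langle x,Gx\rangle^{1/2}$ and write $\lambda_{\min}(G)$ and $\lambda_{\max}(G)$ for its extreme eigenvalues. The set $S^*$ is closed, since $e$ is continuous.

For $y\in S^*$, the inequality in the first lemma is that of \cite[Theorem~2.2]{cyh}, which goes back to \cite{he}. We obtain it by the usual computation for the residual of a nonexpansive map; cf.\ \cite[Chapter~4]{baco}.

\begin{lem}\label{lem:basic}
Let $\|A^{-1}\|\le1$, so that $A^TA-I$ has a symmetric positive semidefinite square root $B$. Then
\begin{equation}\label{eq:basic}
2\langle A(x-y),e(x)-e(y)\rangle\ge\|e(x)-e(y)\|^2+\|B(x-y)\|^2,\quad\forall\,x,y\in\R^n.
\end{equation}
In particular, $Bx=By$ for all $x,y\in S^*$.
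\end{lem}

\begin{proof}
The vector $A(x-y)-(e(x)-e(y))$ equals $|x|-|y|$, so its norm is at most $\|x-y\|$. Squaring and expanding gives \eqref{eq:basic}.
\end{proof}

The second lemma supplies the constant $\mu$ that appears in the method. It is a known consequence of \cite{hoff}; see also \cite{robi,zhng}. We prove it directly by compactness.

\begin{lem}\label{lem:eb}
Let $S^*\ne\emptyset$. For every $\kappa>0$ there is $\mu>0$ such that
\begin{equation}\label{eq:eb}
\dist(x,S^*)\le\mu\|e(x)\|
\end{equation}
whenever $\|x\|<\kappa$.
\end{lem}

\begin{proof}
Otherwise there is a bounded sequence $\{y^j\}$ with $\dist(y^j,S^*)>j\|e(y^j)\|$, and so $e(y^j)\to0$. After passing to a subsequence, it converges and lies in one orthant $\{y:Dy\ge0\}$, where $D$ is diagonal with diagonal entries $\pm1$. Its limit belongs to
$$P:=\{y: Dy\ge0,\ (A-D)y=b\}\subseteq S^*,$$
so $P\neq\emptyset$. Let $p^j$ be the point of $P$ nearest to $y^j$, and let $u^j=(y^j-p^j)/\|y^j-p^j\|$. Along a further subsequence, $u^j$ tends to a unit vector $u$, and the set $Z=\{i:p^j_i=0\}$ does not depend on $j$. We have
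$$\|(A-D)u^j\|=\frac{\|e(y^j)\|}{\|y^j-p^j\|}<\frac1j\qquad\text{and}\qquad (Du^j)_i\ge0\quad(i\in Z).$$
Hence $(A-D)u=0$ and $(Du)_i\ge0$ for $i\in Z$. Fix $j$ with $\langle u,u^j\rangle>0$. For small $\eta>0$, the point $p^j+\eta u$ lies in $P$ and is nearer to $y^j$ than $p^j$ is, a contradiction.
\end{proof}

\section{The methods and convergence}\label{sec:met}

The hypothesis and the method are those of \cite{cyh}.

\begin{assu}\label{assu}
$\|A^{-1}\|\le1$ and $S^*\ne\emptyset$.
\end{assu}

\begin{alg}[Inexact Douglas-Rachford splitting method \cite{cyh}]\label{alg}
Choose $x^0\in\R^n$, $\gamma\in(0,2)$, $\delta\in(0,1]$ and a symmetric positive definite matrix $G$, and let $\mu$ be a constant in \eqref{eq:eb}. While $x^k\notin S^*$, put
$$\rho_k=\frac{\|e(x^k)\|^2}{\langle e(x^k),G^{-1}e(x^k)\rangle},\qquad
\Theta_k(x)=2A(x-x^k)+\gamma\rho_kG^{-1}e(x^k),$$
and take any $x^{k+1}$ with
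\begin{equation}\label{eq:tol}
\|\Theta_k(x^{k+1})\|\le\alpha_k\|e(x^k)\|,\qquad
0\le\alpha_k\le\frac{(1-\delta)\gamma(2-\gamma)\rho_k}{4\mu\|A^TG\|+2\gamma\rho_k+\lambda_{\max}(G)}.
\end{equation}
\end{alg}

The value $\delta=1$ forces $\Theta_k(x^{k+1})=0$ and gives the \emph{exact method}, whose iterates do not depend on $\mu$. If some iterate lies in $S^*$ there is nothing to prove, so we suppose that none does.

Multiplying $G$ by a positive number changes neither $\Theta_k$ nor \eqref{eq:tol}. We therefore normalize $\lambda_{\max}(G)=1$. Then $\|\cdot\|_G\le\|\cdot\|$, and
$$g:=\|A^TG\|=\|GA\|\ge\|G\|/\|A^{-1}\|\ge1.$$
Let $H=A^TGA$, so that $\|x\|_H=\|Ax\|_G$, and put
$$d_k=\min_{z\in S^*}\|x^k-z\|_H,\qquad t_k=\frac{\gamma(2-\gamma)\rho_k\|e(x^k)\|}{2(4\mu g+1)}.$$
The convergence proof rests on the following estimate for one step.

\begin{thm}\label{thm:step}
Let Assumption~\ref{assu} hold, and let $x^k$ satisfy \eqref{eq:eb}. Then
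\begin{equation}\label{eq:step}
\|x^{k+1}-z\|_H\le\|x^k-z\|_H+\Big(1-\delta-\frac{d_k}{\|x^k-z\|_H}\Big)t_k,\quad\forall\,z\in S^*.
\end{equation}
\end{thm}

\begin{proof}
Write $e=e(x^k)$, $r=\|x^k-z\|_H$ and $\sigma=\|B(x^k-z)\|$. By \eqref{eq:eb} there is $p\in S^*$ such that $w=x^k-p$ has $\|w\|\le\mu\|e\|$. Lemma~\ref{lem:basic} gives $Bp=Bz$, so $\|Aw\|^2=\|w\|^2+\sigma^2$. Therefore
$$2d_k\le2\langle Aw,GAw\rangle^{1/2}\le\|Aw\|+\|GAw\|\le\sigma+(1+g)\|w\|\le\sigma+2\mu g\|e\|.$$
Multiplying by $2\|e\|$ and using $2\sigma\|e\|\le\|e\|^2+\sigma^2$, we get
\begin{equation}\label{eq:key}
4d_k\|e\|\le(4\mu g+1)(\|e\|^2+\sigma^2).
\end{equation}

Let $\tilde x=x^k-\frac12\gamma\rho_kA^{-1}G^{-1}e$ be the exact step. The definition of $\rho_k$, \eqref{eq:basic} and \eqref{eq:key} give, in turn,
\begin{align*}
\|\tilde x-z\|_H^2&=r^2-\gamma\rho_k\langle A(x^k-z),e\rangle+\tfrac14\gamma^2\rho_k\|e\|^2\\
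&\le r^2-\tfrac14\gamma(2-\gamma)\rho_k(\|e\|^2+\sigma^2)\ \le\ r^2-2d_kt_k.
\end{align*}
Hence $\|\tilde x-z\|_H\le(r^2+\|\tilde x-z\|_H^2)/(2r)\le r-d_kt_k/r$. Since $\Theta_k(x)=2A(x-\tilde x)$, the criterion \eqref{eq:tol} gives
$$\|x^{k+1}-\tilde x\|_H\le\tfrac12\|\Theta_k(x^{k+1})\|\le(1-\delta)t_k.$$
Adding these two bounds proves \eqref{eq:step}.
\end{proof}

We can now prove the main theorem. Since Lemma~\ref{lem:eb} is local, we have to say where $\mu$ is valid. Condition (a) below is what \cite{cyh} uses tacitly, and it cannot be dropped (Example~\ref{ex:mu}). Condition (b) shows that $\mu$ can be fixed in advance for every starting point: apply Lemma~\ref{lem:eb} to a ball containing the bounded set $E$, which does not depend on $\mu$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{assu} hold, let $x^0\in\R^n$ be arbitrary, and let $\mu$ be such that \eqref{eq:eb} holds either
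\begin{enumerate}[\rm(a)]
\item at every iterate, or
\item on $E=\{x:\|x-x^*\|_H\le\delta^{-1}\|x^0-x^*\|_H\}$ for some $x^*\in S^*$.
\end{enumerate}
Then the iterates of Algorithm~\ref{alg} converge linearly to a solution $\hat x$ of the AVE \eqref{eq:ave}. More precisely, for all $k\ge0$,
\begin{equation}\label{eq:rate}
d_{k+1}\le(1-\delta\tau)d_k,\qquad
\|x^k-\hat x\|_H\le(1+\delta^{-1})d_k\le(1+\delta^{-1})(1-\delta\tau)^kd_0,
\end{equation}
where
$$\tau=\frac{\gamma(2-\gamma)\lambda_{\min}(G)}{2\mu\|A\|(4\mu g+1)}>0.$$
\end{thm}

\begin{proof}
Suppose that $x^k$ satisfies \eqref{eq:eb}. Apply \eqref{eq:step} first to a solution attaining $d_k$, and then to an arbitrary $z\in S^*$:
\begin{equation}\label{eq:two}
d_{k+1}\le d_k-\delta t_k,\qquad\|x^{k+1}-z\|_H\le\|x^k-z\|_H+(1-\delta)t_k.
\end{equation}
If $x^k,\dots,x^{j-1}$ all satisfy \eqref{eq:eb}, the first inequality gives $t_k+\dots+t_{j-1}\le d_k/\delta$, and the second then gives
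\begin{equation}\label{eq:trap}
\|x^j-z\|_H\le\|x^k-z\|_H+\frac{1-\delta}{\delta}\,d_k\le\frac1\delta\|x^k-z\|_H,\quad\forall\,z\in S^*.
\end{equation}
For $k=0$ and $z=x^*$ this says that $x^j\in E$. So (b) implies (a) by induction on $j$, and in either case \eqref{eq:two} and \eqref{eq:trap} hold for all $j\ge k\ge0$.

Since $\rho_k\ge\lambda_{\min}(G)$ and $d_k\le\mu\|A\|\|e(x^k)\|$, we have $t_k\ge\tau d_k$. Thus $d_{k+1}\le(1-\delta\tau)d_k$, and $d_k\to0$. Taking in \eqref{eq:trap} a solution that attains $d_k$, we obtain
$$\|x^j-x^k\|_H\le(1+\delta^{-1})d_k,\quad\forall\,j\ge k.$$
So $\{x^k\}$ is a Cauchy sequence, and its limit $\hat x$ lies in the closed set $S^*$ because $d_k\to0$. Letting $j\to\infty$ gives \eqref{eq:rate}.
\end{proof}

\begin{rem}
The errors $r_k=\|x^k-\hat x\|_H$ themselves decrease $Q$-linearly in two cases. If the solution is unique, as it is for $\|A^{-1}\|<1$, then $r_k=d_k$. If $\delta\ge2/3$, which includes the exact method, then $d_k\ge\frac25r_k$ by \eqref{eq:rate}, and \eqref{eq:step} gives $r_{k+1}\le r_k-\frac1{15}t_k\le(1-\frac2{75}\tau)r_k$. Note also that the proof never uses the term $2\gamma\rho_k$ in the denominator of \eqref{eq:tol}, so the tolerance may be enlarged by deleting it.
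\end{rem}

For completeness we also treat the case $S^*=\emptyset$. No finite $\mu$ then satisfies \eqref{eq:eb}, so we read \eqref{eq:tol} with $\mu=+\infty$, which gives the exact method. Example~\ref{ex:empty} shows that an arbitrary finite $\mu$ cannot be used instead. Divergence is asserted in \cite[Theorem~4.5]{cyh}, but the argument there applies Brouwer's theorem to a map that need not send the chosen ball into itself, and the abstract of \cite{cyhj} claims divergence only for an example. Our proof uses the residual of least norm, an idea due to Pazy \cite{pazy}.

\begin{thm}\label{thm:div}
If $\|A^{-1}\|\le1$ and $S^*=\emptyset$, then the iterates of the exact method satisfy $\|x^k\|\to\infty$.
\end{thm}

\begin{proof}
The image under $e$ of each orthant is a translate of a finitely generated cone. So the range of $e$ is closed and has an element $v=e(y^0)\ne0$ of least norm. Put $y^j=y^0-\frac j2A^{-1}v$. Suppose that $e(y^j)=v$, and let $v'=e(y^{j+1})$. By \eqref{eq:basic} we have $\langle v,v'-v\rangle\le-\|v'-v\|^2$, so $\|v'\|^2\le\|v\|^2-\|v'-v\|^2$ and hence $v'=v$. Thus $e(y^j)=v$ for all $j$.

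Now take $y=y^j$ in \eqref{eq:basic}, divide by $j$ and let $j\to\infty$. This gives $\langle v,e(x)\rangle\ge\|v\|^2$ for all $x$. Consequently
$$\langle v,GA(x^{k+1}-x^k)\rangle=-\tfrac12\gamma\rho_k\langle v,e(x^k)\rangle\le-\tfrac12\gamma\lambda_{\min}(G)\|v\|^2,$$
and $\langle v,GAx^k\rangle\to-\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

All three examples are built on an averaged rotation, a standard test case (see, e.g., \cite[Example~4]{vpvz}). Let $G=I$, $\gamma=1$, $\delta=0.01$ and $b=0$. Let $A$ be the cyclic shift $(Ax)_i=x_{i+1}$, with indices modulo $n\ge3$. This matrix is orthogonal, so $H=I$. Put
$$u=n^{-1/2}(1,\dots,1)^T,\qquad s=\sin(\pi/n),\qquad h=1-\cos(\pi/n)\le s^2.$$
Then $S^*=\{mu:m\ge0\}$. From $e(x)_i=x_{i+1}-|x_i|$ we get $\|x-|x|\|\le2\|e(x)\|$. Since the eigenvalues of $A$ are the $n$th roots of unity, we also get
$$\|e(x)\|\ge\|(A-I)|x|\|\ge2s\dist(|x|,S^*).$$
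Hence \eqref{eq:eb} holds on all of $\R^n$ with $\mu=2+1/(2s)$.

Let $V\perp u$ be the plane on which $A$ is a rotation through $2\pi/n$. If $x^k=m_ku+w^k$ with $w^k\in V$, $0<\|w^k\|\le1$ and $m_k\ge\sqrt n$, then $x^k\ge0$ and $\|e(x^k)\|=2s\|w^k\|$. The exact step from $x^k$ is $m_ku+\tilde w^k$, where
$$\tilde w^k=\tfrac12(I+A^{-1})w^k\in V,\qquad\|\tilde w^k\|=(1-h)\|w^k\|.$$
We always start from $m_0=\sqrt n+2$ and $\|w^0\|=1$.

\begin{exam}[The distance to the limit can increase infinitely often]\label{ex:q}
Take $n=1000$, $\mu=2+1/(2s)$ and $q=1-h/3$. Let $w^{k+1}$ be the positive multiple of $\tilde w^k$ of length $q^{k+1}$, and let
$$m_{k+1}=m_k\pm2(1-q)q^k,$$
with the minus sign exactly when $k$ is a perfect square. The deviation from the exact step has two orthogonal components, each of length $\frac23hq^k$. Thus
$$\frac{\|\Theta_k(x^{k+1})\|}{\|e(x^k)\|}=\frac{2\sqrt2\,h}{3s}<0.48\,s<\frac{0.99\,s}{2+11s}=\frac{1-\delta}{4\mu+3},$$
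and \eqref{eq:tol} holds. Let $\hat x=\hat mu$ be the limit. The gaps between squares grow, so as $k\to\infty$ through the squares, $(\hat m-m_{k+1})/q^k\to2q$ and $(\hat m-m_k)/q^k\to4q-2$. Along these $k$,
$$\frac{\|x^{k+1}-\hat x\|^2}{\|x^k-\hat x\|^2}\longrightarrow\frac{5q^2}{1+(4q-2)^2}>1,$$
since the numerator exceeds the denominator by $(1-q)(11q-5)>0$. So the Fej\'er inequality of \cite[Theorem~4.3]{cyh} can fail when there are several solutions. The same holds for the $Q$-linear decrease of $\|x^k-\hat x\|_H$ claimed within the proof of \cite[Theorem~4.4]{cyh}.
\end{exam}

\begin{exam}[The radius $\kappa$ cannot be arbitrary]\label{ex:mu}
Take $n=1000$, and append an unknown $\xi$ and the equation $3\xi-|\xi|=1$. Assumption~\ref{assu} still holds. At the origin the distance to the solution set is $1/2$ and the residual has norm $1$, so $\mu=1$ is valid in Lemma~\ref{lem:eb} for small $\kappa$. Set $\xi^k=1/2$, $m_k=m_0$ and $w^{k+1}=\tilde w^k/(1-h)$. The relative error is $h/s\le s<0.99/15$, so \eqref{eq:tol} holds with $\mu=1$. Yet every iterate is at distance $1$ from the solution set.
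\end{exam}

\begin{exam}[Inexact iterates can be bounded when there is no solution]\label{ex:empty}
Append instead the unsolvable equation $\xi-|\xi|=h$, and set $\xi^k=0$, $m_k=m_0$ and $w^{k+1}=\tilde w^k/(1-h)$. This sequence is bounded, and its relative error is at most $\sqrt5\,h/(2s)\le2s$. For any prescribed finite $\mu$, it therefore satisfies \eqref{eq:tol} once $n$ is large.
\end{exam}

\section{Conclusions}\label{sec:con}

The global linear convergence of the method of Chen, Yu and Han follows from the nonexpansiveness of the absolute value, an elementary error bound and the one-step estimate \eqref{eq:step}. For $\|A^{-1}\|\le1$ we have shown the following.
\begin{enumerate}[(i)]
\item If the AVE is solvable, the exact and inexact methods converge linearly from every starting point, with the explicit rate \eqref{eq:rate}. This holds for every $G$ and $\gamma$, under the original tolerance, whether or not the solution is unique.
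\item If the AVE is not solvable, the norms of the exact iterates tend to infinity.
\end{enumerate}

\end{document}
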